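# Long Lags in Semi-Recursive Identification of a Nonlinear Autoregression: Mean Square Errors and an Ising Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study regularized semi-recursive kernel estimates of the conditional mean, volatility, and sensitivity functions when the number of lags is fixed but the lags grow with the sample size $n$. We assume bounded piecewise smooth coefficients, volatility bounded away from zero, a smooth noise density with all moments, and power-law bandwidths that do not oversmooth. The principal parts of the mean square errors are found uniformly over all lag sets. Their order does not depend on the lags. The classical constant is correct for lags up to $c\log n$ with $c$ small, but for every $\epsilon>0$ it is wrong by an arbitrarily large factor in a suitable threshold model with lags $O((\log n)^{1+\epsilon})$. In an explicit three-lag model it fails from lags of order $\log^2 n$ onward, precisely when the coefficient exceeds $\frac12\log(2+\sqrt3)$.

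## 1. INTRODUCTION. STATEMENT OF THE PROBLEM

Consider the stationary scalar autoregression

$$X_t=\Psi(U_t)+\Phi(U_t)\xi_t,\qquad U_t=(X_{t-i_1},\dots,X_{t-i_m}),\tag{1}$$

with a known set of lags $I=\{i_1<\dots<i_m\}$. The $\xi_t$ are independent and identically distributed, independent of the past, with zero mean, unit variance, and density $g$. We observe $X_{1-i_m},\dots,X_n$ and estimate one of the quantities

$$\theta=\Psi(x),\qquad \theta=\Phi^2(x),\qquad \theta=\partial_j\Psi(x).$$

Put $r=0$ in the first two cases, $r=1$ in the third, and $\mu=m+2r$.

Kitaeva and Koshkin [1] found the principal parts of the mean square errors (MSE) of semi-recursive estimates of $\theta$. They point out that a model with few lags can reach far into the past. Yet the lags enter their formula only through the stationary density $p$ of $U_t$, and the proof keeps $I$ fixed as $n\to\infty$. *How long can the lags be, relative to $n$, before the formula fails, and what replaces it?*

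We first recall the estimates. Write $[f]=f(x)$ if $r=0$ and $[f]=(f(x),\partial_jf(x))$ if $r=1$. Put

$$Y_t=(1,X_t,X_t^2),\qquad b(u)=\mathsf E(Y_t\mid U_t=u)=(1,\Psi,\Psi^2+\Phi^2)(u).$$

Let $\mathbf K^{(0)}(u)=K(u_1)\cdots K(u_m)$ and $\mathbf K^{(1)}=\partial_j\mathbf K^{(0)}$. The recursive estimate of $[bp]$ is

$$A_n=\Big(\frac1n\sum_{t=1}^nY_tw_t^{(l)}\Big)_{0\le l\le r},\qquad w_t^{(l)}=\frac1{h_t^{m+l}}\mathbf K^{(l)}\Big(\frac{x-U_t}{h_t}\Big).$$

In the three cases, take $H$ equal to $a_1/a_0$, to $a_2/a_0-a_1^2/a_0^2$, and to $a_1'/a_0-a_1a_0'/a_0^2$, where primes mark the components with $l=1$. Then

$$H([bf])=\theta\quad\text{for every smooth } f \text{ with } f(x)>0.\tag{2}$$

We study the piecewise smooth approximation [1, 2] of the substitution estimate,

$$\tilde\theta_n=\frac{H(A_n)}{(1+\delta_n|H(A_n)|^\tau)^\rho},\qquad \tau>0,\quad\rho\tau\ge1,$$

with $H(A_n)=0$ when its denominator vanishes. Its MSE is $\mathsf u^2(\tilde\theta_n)=\mathsf E(\tilde\theta_n-\theta)^2$.

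Fix an even $\nu\ge2$ and put $\varepsilon_n=(nh_n^\mu)^{-1/2}$. The following conditions are assumed throughout.

**(C1)** The functions $\Psi$, $\Phi>0$, and $1/\Phi$ are bounded and Borel. For some finite, possibly empty, set of thresholds $\Theta$, the functions $\Psi$ and $\Phi$ have bounded continuous derivatives up to order $\nu+2$ on $(\mathsf R\setminus\Theta)^m$. This set contains $x$.

**(C2)** The density $g$ is positive and bounded and has all moments. The function $\log g$ and its first $\nu+2$ derivatives are continuous and grow at most polynomially. Normal and logistic densities qualify.

**(C3)** The kernel $K$ is even, continuously differentiable, and supported in $[-1,1]$. Its moments satisfy $T_0=1$ and $T_1=\dots=T_{\nu-1}=0$.

**(C4)** We have $h_t=h_1t^{-\gamma}$ with $1/(\mu+2\nu)\le\gamma<\min(1/\mu,1/\nu)$, and $n^{-C}\le\delta_n=o(\varepsilon_n)$ for some $C$ and all large $n$.

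The smallest admissible $\gamma$ is the usual optimal exponent, and $h_n^\nu=O(\varepsilon_n)$. For $\alpha\le\nu$,

$$\frac1n\sum_{t=1}^n(h_t/h_n)^\alpha\to S_\alpha=\frac1{1-\alpha\gamma}.$$

Let $\varphi(y\mid u)$ be the transition density of (1). By (C1) and (C2),

$$\varpi=\int\inf_u\varphi(y\mid u)\,dy>0.$$

Hence, for every $I$, Doeblin's condition holds, and the stationary solution is unique and geometrically mixing.

Put $\ell(y)=y-\Psi(x)$ for the mean and the sensitivity, and $\ell(y)=(y-\Psi(x))^2-\Phi^2(x)$ for the volatility. Define

$$\varsigma^2=\mathsf E(\ell^2(X_t)\mid U_t=x),\qquad v=\varsigma^2\int(\mathbf K^{(r)})^2,\qquad \omega(f)=\frac{T_\nu}{\nu!}\sum_{a=1}^m[\partial_a^\nu(bf)],$$

$$V(f_0,f)=\varepsilon_n^2\frac{v f(x)}{f_0^2(x)},\qquad B(f_0,f)=h_n^\nu\,\nabla H([bf_0])\cdot\omega(f).$$

In this notation, the leading part of the formula in [1] is

$$M_n=V(p,S_{-\mu}p)+B^2(p,S_\nu p).\tag{3}$$

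We call (3) the classical formula. It is always evaluated at the true stationary density for the lag set in question.

The asymptotic theory in [1, 3, 4] concerns a fixed process with a mixing or short-range dependence condition. Such conditions are not uniform in $I$. Delattre and Gaïffas [5] obtain adaptive upper bounds for kernel regression without ergodicity. Their rate is random, and they pass to a deterministic rate under $\beta$-mixing. We know of no earlier principal part of the MSE that holds uniformly over the lags.

Two ideas come from other fields. Conditional centring gives limit theorems for Markov fields regardless of phase transitions; see Guyon and Künsch [6] and Comets and Janžura [7], who build on Bolthausen's version of Stein's method [8]. We adapt it to kernel sums. Physicists represent long delays as spatial coordinates [9, 10] and have numerical evidence of an Ising transition in a delayed system [11]. The relation between three-input automata and the planar Ising model goes back to Domany [12]. Here we need the exact stationary law at finite lags, and we derive it in Lemma 6.

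Theorem 1 gives a formula valid for all lags. Theorem 2 gives conditions under which it reduces to (3). Theorems 3 and 4 show that (3) can fail already for polylogarithmic lags. All proofs are in the Appendix.

## 2. PROPERTIES OF THE RECURSIVE SUMS FOR ARBITRARY LAGS

From now on, **constants and the symbols $O$, $o$ are uniform over all sets $I$ of $m$ lags**, so $I$ may depend on $n$ in any way. We write $\|\cdot\|_k$ for the $L^k$ norm.

Let $\mathcal G_t=\sigma(X_s:s\notin t-I)$. This $\sigma$-field contains future values as well as past ones. For a random variable $\zeta_t$, put $\bar\zeta_t=\mathsf E(\zeta_t\mid\mathcal G_t)$. Let $q_t$ be the conditional density of $U_t$ given $\mathcal G_t$. The functions $S_\alpha p$ in (3) will be replaced by the random functions

$$P_\alpha(u)=\frac1n\sum_{t=1}^n(h_t/h_n)^\alpha q_t(u),\qquad \alpha=0,\ \nu,\ -\mu.\tag{4}$$

We have $\mathsf Eq_t=p$, but these averages need not obey a law of large numbers.

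Let $\Delta$ be the set of sums of at most three elements of $I\cup(-I)$, and put $\Lambda_t=1+\sum_{s\in t+\Delta}|X_s|$. The cardinality of $\Delta$ and all moments of $\Lambda_t$ are bounded. Fix a closed cube $Q\subset(\mathsf R\setminus\Theta)^m$ centred at $x$.

**Lemma 1** (bounds for the conditional densities). *On $Q$, the function $q_t$ and its derivatives up to order $\nu+2$ are bounded by $C\Lambda_t^C$. There is $c_0>0$ such that the event $\Omega_n=\{P_{-\mu}(x)\ge c_0\}$ has probability $1-O(n^{-k})$ for every $k$.*

On $\Omega_n$ we also have $P_0(x)\ge c_0$. In particular, $p(x)$ is bounded above and away from zero. Let $\mathbf 1_t$ be the indicator of $\{\|U_t-x\|_\infty\le h_t\}$.

**Lemma 2** (moments of kernel sums). *Let $\zeta_t$ be functions of $(U_t,X_t)$, possibly depending on $t$ and $n$, with $|\zeta_t|\le C(1+|X_t|)^Ch_t^{-m}\mathbf 1_t$. Then, for every $k$,*

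$$\Big\|\frac1n\sum_{t=1}^n(\zeta_t-\bar\zeta_t)\Big\|_k=O\big((nh_n^m)^{-1/2}\big).\tag{5}$$

*If also $\mathsf E(\zeta_t\mid U_t)=0$, then*

$$\Big\|\frac1n\sum_{t=1}^n\bar\zeta_t\Big\|_k=o\big((nh_n^m)^{-1/2}\big).\tag{6}$$

**Lemma 3** (expansion of $A_n$). *In every $L^k$,*

$$A_n=[bP_0]+h_n^\nu\omega(P_\nu)+(W_n^{(l)})_{l\le r}+o(\varepsilon_n),$$

*where $W_n^{(l)}=n^{-1}\sum_tY_t(w_t^{(l)}-\bar w_t^{(l)})$ and $\|W_n^{(l)}\|_k=O(h_n^{r-l}\varepsilon_n)$.*

Let $D_n$ be the vector of the values and all derivatives up to order $\nu+1$, at $x$, of the three functions (4). Put

$$\Sigma_n=\frac1{n\varepsilon_n}\sum_{t=1}^n\ell(X_t)\big(w_t^{(r)}-\bar w_t^{(r)}\big).$$

By Lemmas 1 and 3, all moments of $(\Sigma_n,D_n)$ are bounded.

**Lemma 4** (conditional normality). *Suppose that $(\Sigma_n,D_n)$ converges in law to $(\Sigma,D)$ along a sequence of sample sizes tending to infinity, with arbitrary lag sets. Let $P$ be the coordinate of $D$ corresponding to $P_{-\mu}(x)$. Then, given $D$, the variable $\Sigma$ is normal with mean zero and variance $vP$.*

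## 3. MSE OF THE ESTIMATES UNIFORMLY OVER THE LAGS

Put $V_n=V(P_0,P_{-\mu})$ and $B_n=B(P_0,P_\nu)$ on $\Omega_n$. Off $\Omega_n$, put $V_n=\varepsilon_n^2$ and $B_n=0$.

**Theorem 1** (principal part of the MSE for all lags). *Under* (C1)–(C4)*, uniformly in $I$,*

$$\mathsf u^2(\tilde\theta_n)=(1+o(1))\,\mathsf E(V_n+B_n^2),\qquad c\varepsilon_n^2\le\mathsf E(V_n+B_n^2)\le C\varepsilon_n^2.\tag{7}$$

*Moreover, $(\tilde\theta_n-\theta-B_n)/\sqrt{V_n}$ converges in law to $N(0,1)$ uniformly in $I$. This convergence also holds with $V_n$ replaced by*

$$\hat V_n=\varsigma^2\sum_{t=1}^n\big(w_t^{(r)}\big)^2\Big/\Big(\sum_{t=1}^nw_t^{(0)}\Big)^2.$$

Thus $\gamma=1/(\mu+2\nu)$ gives the usual order $n^{-2\nu/(\mu+2\nu)}$ for every lag set. For larger $\gamma$ the bias is negligible, and the studentized confidence intervals are asymptotically valid uniformly in $I$. For the mean and the sensitivity, $\varsigma^2=\Phi^2(x)$ may be replaced by its substitution estimate, which is uniformly consistent by Lemmas 1 and 3.

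**Theorem 2** (validity of the classical formula). *Assume* (C1)–(C4)*. Then $\mathsf u^2(\tilde\theta_n)/M_n\to1$*

(1) *uniformly over all $I$, if $m(1-\varpi)<1$, and in particular if $m=1$;*

(2) *uniformly over all $I$ with $i_m/\gcd(I)\le c\log n$, if $c\log(1/\varpi)<1$.*

Neither theorem requires joint densities of the vectors $(U_t,X_t)$ at different times. Such densities are postulated in [1], but do not exist when two of these vectors share a coordinate.

## 4. THRESHOLD AUTOREGRESSIONS. FAILURE OF THE CLASSICAL FORMULA

Consider the additive model

$$X_t=\beta\sum_{i\in I}\operatorname{sgn}X_{t-i}+\Phi\xi_t,\qquad\beta>0,\tag{8}$$

where $\Phi=\pi/\sqrt{12}$ and $\Phi\xi_t$ has the logistic density $1/(2\cosh^2y)$. Take $x=(m\beta,\dots,m\beta)$. Conditions (C1) and (C2) hold with $\Theta=\{0\}$. For any of the three estimates satisfying (C3) and (C4), we study the ratio

$$\kappa_n=\mathsf u^2(\tilde\theta_n)/M_n.$$

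The signs $\sigma_t=\operatorname{sgn}X_t$ form a Markov chain of order $i_m$ with transition probabilities

$$\exp\Big(\beta\sigma_t\sum_{i\in I}\sigma_{t-i}\Big)\Big/\,2\cosh\Big(\beta\sum_{i\in I}\sigma_{t-i}\Big).\tag{9}$$

Put

$$F_t=\prod_{i\in I}\cosh^{-2}\Big(\beta\sum_{i'\in I}(1-\sigma_{t-i-i'})\Big),\qquad \Pi_\alpha=\frac1n\sum_{t=1}^n(h_t/h_n)^\alpha F_t.$$

**Lemma 5** (reduction to the signs). *If $2i_1>i_m$, then*

$$\kappa_n=\frac{\mathsf E\Pi_0}{S_{-\mu}}\;\mathsf E\frac{\Pi_{-\mu}}{\Pi_0^2}+o(1).\tag{10}$$

Now take three lags, and define $J$ by

$$I=\{L^2-L,\ L^2-1,\ L^2\},\quad L=L_n\ge4;\qquad e^{4J}=2\cosh2\beta-1.\tag{11}$$

An Ising measure is a law proportional to $\exp(\sum_{s<s'}J_{ss'}\sigma_s\sigma_{s'})$.

**Lemma 6** (the stationary law for three lags). *For the lags* (11)*, the law of $(\sigma_1,\dots,\sigma_{L^2})$ is an Ising measure with couplings in $\{0,J,\beta\}$. At most $L+1$ coupled pairs are at distance greater than $L$. Each site $s$ with $2L<s\le L^2-2L$ is coupled exactly to $s\pm1$, $s\pm(L-1)$, and $s\pm L$, with strength $J$.*

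The map $(z_1,z_2)\mapsto z_1+Lz_2$ identifies this graph locally with the triangular lattice. Let $\mathsf P^\pm$ be the plus and minus Gibbs states of that lattice with coupling $J$. With $\mathbb T=\{(0,0),(1,0),(0,1)\}$, put

$$F^\pm=\mathsf E^\pm\prod_{z\in\mathbb T}\cosh^{-2}\Big(\beta\sum_{z'\in\mathbb T}(1-\sigma_{z+z'})\Big).$$

**Theorem 3** (phase transition of the MSE). *Consider model* (8) *with lags* (11)*, and let $\beta_c=\frac12\log(2+\sqrt3)$. For each $\beta$ there are $0<c_1<c_2$ with the following properties.*

(1) *If $\beta\le\beta_c$, or if $L\le c_1\log n$, then $\kappa_n\to1$.*

(2) *If $\beta>\beta_c$ and $L\ge c_2\log n$, then*

$$\kappa_n\to\kappa(\beta)=\frac{(F^++F^-)^2}{4F^+F^-}>1.$$

*Moreover, $\kappa(\beta)-1\asymp(\beta-\beta_c)^{1/4}$ as $\beta\downarrow\beta_c$, and $\kappa(\beta)\to\infty$ as $\beta\to\infty$.*

In case (2), with high probability the whole sample stays in one of two phases. Formula (3) divides by the arithmetic mean of the two phase densities, whereas the true MSE divides by their harmonic mean. The arithmetic of the lags matters: by Theorem 2, the same equation with lags $\{L^2,2L^2,3L^2\}$ has $\kappa_n\to1$ for every $\beta$.

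With more lags, failure occurs earlier.

**Theorem 4** (sharpness of the power of the logarithm). *Let $m=2d\ge4$, fix an estimate satisfying* (C3) *and* (C4)*, and let $\kappa_0>1$. There exist $\beta$, $C$, and lag sets $I_n$ with*

$$i_m\le C(\log n)^{d/(d-1)}$$

*such that $\liminf\kappa_n\ge\kappa_0$ in model* (8).

Consequently, for no $\epsilon>0$ can $\log n$ in Theorem 2 be replaced by $(\log n)^{1+\epsilon}$ for all $m$.

## 5. CONCLUSION

Under (C1)–(C4), long lags change neither the convergence rate of the semi-recursive estimates nor the validity of undersmoothed studentized intervals. They can change the principal part of the MSE. The correct expression is (7), in which the stationary density is replaced by weighted averages of two-sided conditional densities. The classical expression survives for lags up to a small multiple of $\log n$, and this power of the logarithm is optimal over the class of models considered.

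Unbounded coefficients, which are allowed in [1], are not treated here. Our counterexamples have a discontinuous $\Psi$ and at least three lags. We leave open whether (3) can fail with everywhere smooth coefficients, with two lags, or with lags $O(\log n)$.

## APPENDIX

Constants $c,C$ may change from line to line. The sign $\triangledown$ closes a proof.

Call a variable *local at $t$* if it is a function of $(X_s)_{s\in t+\Delta}$. Write $s\sim t$ if $s-t\in\Delta+\Delta$, and call such times neighbours. Each $t$ has a bounded number of neighbours, itself included. If $s\not\sim t$, every variable local at $s$ is $\mathcal G_t$-measurable.

The transition density and all conditional moments of $X_t$ are bounded. Conditioning successively on the past therefore gives the following bound. For distinct times $s_1,\dots,s_k$, intervals $E_a$ in a fixed bounded set, any $t$, and any fixed exponent $k'$,

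$$\mathsf E\Big(\Lambda_t^{k'}\prod_{a=1}^k\mathbf 1\{X_{s_a}\in E_a\}\Big)\le C\prod_{a=1}^k|E_a|.\tag{A.1}$$

The same holds with a product of several $\Lambda$'s, since such a product is bounded by a sum of powers.

**Proof of Lemma 1.** Let $G_t(u)$ be the product of the factors $\varphi(X_s\mid U_s)$ over $s\in(t-I)\cup(t-I+I)$, with $X_{t-i_a}$ replaced everywhere by $u_a$. These are all the factors of the likelihood that contain a coordinate of $U_t$. Conditioning in a finite interval and letting the interval grow gives $q_t=G_t/\int G_t$. In particular, $q_t$ is local at $t$.

Almost surely no $X_s$ belongs to $\Theta$. By (C1) and (C2), $\log G_t$ and its derivatives up to order $\nu+2$ are bounded on $Q$ by $C\Lambda_t^C$. For $u\in Q$, it follows that $G_t\ge G_t(u)/e$ on a set of volume at least $c\Lambda_t^{-C}$. Hence $q_t(u)\le C\Lambda_t^C$. The bounds for the derivatives follow from those for $\log G_t$.

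Next, $\int G_t\le C$. Indeed, bound the factors with $s\notin t-I$ by a constant and integrate the others, starting with the latest time. Thus $q_t(x)\ge\exp(-C\Lambda_t^C)$.

Since $|X_s|\le C(1+|\xi_s|)$, Rosenthal's inequality for independent variables gives $n^{-1}\sum_t\Lambda_t\le C$ with probability $1-O(n^{-k})$. On this event, at least half of the indices satisfy $\Lambda_t\le2C$. At least $n/4$ of them exceed $n/4$, and so have weight $(t/n)^{\mu\gamma}\ge1/4$. This bounds $P_{-\mu}(x)$ from below. $\triangledown$

If $\zeta_t$ is local at $t$, so is $\bar\zeta_t$. Removing the two conditional expectations in turn, we obtain, for square integrable local variables,

$$\mathsf E\bar\zeta_s\bar\zeta_t=\mathsf E\bar\zeta_s\zeta_t=\mathsf E\zeta_s\zeta_t,\qquad s\not\sim t.\tag{A.2}$$

For finitely many $t$, the cube $\{\|u-x\|_\infty\le h_t\}$ is not contained in $Q$. For those $t$ the termwise bounds below hold trivially, since $h_t$ is bounded away from zero.

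**Proof of Lemma 2.** Since $X_t$ is $\mathcal G_t$-measurable, Lemma 1 gives

$$|\bar\zeta_t|\le C\Lambda_t^C,\qquad|\zeta_t-\bar\zeta_t|\le C\Lambda_t^C(1+h_t^{-m}\mathbf 1_t).\tag{A.3}$$

Take $k$ even and expand the $k$th power of the sum in (5). Join two positions of a tuple $(t_1,\dots,t_k)$ if their entries are neighbours. If a position is isolated, conditioning on its $\mathcal G_t$ shows that the term has mean zero.

Otherwise there are $a\le k/2$ connected components, and the number of such tuples is $O(n^a)$. Choose one index from each component. For the remaining indices, bound $1+h_t^{-m}\mathbf 1_t$ by $Ch_n^{-m}$. The sets $t-I$ of the chosen indices are disjoint, so (A.1) bounds the expectation by $Ch_n^{-m(k-a)}$. The $k$th moment of the average is therefore at most

$$C\sum_{a\le k/2}(nh_n^m)^{-(k-a)}\le C(nh_n^m)^{-k/2}.$$

This proves (5).

Under the additional assumption, the $\zeta_t$ are martingale differences. By (A.2) and (A.3), the average in (6) is $O(n^{-1/2})$ in $L^2$.

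The variables $h_n^m\zeta_t^2$ satisfy the hypothesis of (5), so their average is bounded in every $L^k$. Burkholder's inequality now gives $\|n^{-1}\sum\zeta_t\|_k=O((nh_n^m)^{-1/2})$. By (5), the average of the $\bar\zeta_t$ obeys the same bound for every $k$. Interpolation with the $L^2$ bound proves (6). $\triangledown$

**Proof of Lemma 3.** Decompose

$$Y_tw_t^{(l)}=Y_t(w_t^{(l)}-\bar w_t^{(l)})+\mathsf E\big((Y_t-b(U_t))w_t^{(l)}\mid\mathcal G_t\big)+\mathsf E\big(b(U_t)w_t^{(l)}\mid\mathcal G_t\big).$$

After multiplication by $h_n^l$, the averages of the first and second terms are covered by (5) and (6). By integration by parts, Taylor's formula, and Lemma 1, the third term equals

$$\partial_j^l(bq_t)(x)+h_t^\nu\frac{T_\nu}{\nu!}\sum_{a=1}^m\partial_a^\nu\partial_j^l(bq_t)(x)+O(h_t^{\nu+1}\Lambda_t^C).$$

Finally, $n^{-1}\sum h_t^{\nu+1}=o(h_n^\nu)$ because $\gamma\nu<1$. $\triangledown$

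**Proof of Lemma 4.** Write $\Sigma_n=\sum\eta_t$ and $D_n=n^{-1}\sum d_t$. The summands are local, $\bar\eta_t=0$, and

$$|\eta_t|\le C\sqrt{h_n^m/n}\;\Lambda_t^C(1+h_t^{-m}\mathbf 1_t),\qquad|d_t|\le C(h_t/h_n)^\nu\Lambda_t^C.$$

Put $\Sigma^{(t)}=\sum_{s\sim t}\eta_s$ and $D^{(t)}=n^{-1}\sum_{s\sim t}d_s$, with $1\le s\le n$. By (A.1),

$$\sum_t\mathsf E|\eta_t||D^{(t)}|\le C\sqrt{h_n^m/n},\qquad\sum_t\mathsf E|\eta_t||\Sigma^{(t)}|^2\le C\sum_t\mathsf E|\eta_t|^3\le\frac{C}{\sqrt{nh_n^m}}.\tag{A.4}$$

We next show that

$$\sum_t\eta_t\Sigma^{(t)}=vP_{-\mu}(x)+o(1)\quad\text{in }L^1.\tag{A.5}$$

If $s<t$, then $t-i_1\notin s-I$. So (A.1) gives $\mathsf E(\Lambda_s\Lambda_t)^C\mathbf 1_s\mathbf 1_t\le Ch_s^mh_t$, whence $\mathsf E|\eta_s\eta_t|\le Ch_n/n$. The off-diagonal terms of (A.5) thus contribute $O(h_n)$.

Dropping $\bar w_t^{(r)}$ from the diagonal terms costs $O(h_n^m)$ and leaves

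$$\frac1n\sum_th_n^\mu\ell^2(X_t)\big(w_t^{(r)}\big)^2.\tag{A.6}$$

By (5), each summand may be replaced by its conditional mean given $\mathcal G_t$. By (6), $\ell^2(X_t)$ may then be replaced, inside this mean, by $\mathsf E(\ell^2(X_t)\mid U_t)$, which is a smooth function of $U_t$ on $Q$. The resulting summand is $(h_t/h_n)^{-\mu}(vq_t(x)+O(h_t\Lambda_t^C))$. This proves (A.5).

Let $f(y,d)=\exp(\mathrm i\lambda y+\mathrm i z\cdot d)$. The pair $(\Sigma_n-\Sigma^{(t)},D_n-D^{(t)})$ is $\mathcal G_t$-measurable. By Taylor's formula, (A.4), and (A.5),

$$\begin{aligned}\mathsf E\Sigma_nf(\Sigma_n,D_n)&=\sum_t\mathsf E\eta_t\big(f(\Sigma_n,D_n)-f(\Sigma_n-\Sigma^{(t)},D_n-D^{(t)})\big)\\&=\mathrm i\lambda v\,\mathsf EP_{-\mu}(x)f(\Sigma_n,D_n)+o(1).\end{aligned}$$

The moment bounds let us pass to the limit. Since $z$ is arbitrary, $\psi(\lambda)=\mathsf E(e^{\mathrm i\lambda\Sigma}\mid D)$ satisfies $\psi'=-\lambda vP\psi$ almost surely, first for rational $\lambda$ and then for all $\lambda$ by continuity. Hence $\psi(\lambda)=\exp(-\lambda^2vP/2)$. $\triangledown$

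**Proof of Theorem 1.** Let $\Omega_n'=\Omega_n\cap\{|A_n-[bP_0]|\le c_0/2\}$. Since $\varepsilon_n$ decreases as a power of $n$, Lemmas 1 and 3 show that $\Omega_n'$ has probability $1-O(n^{-k})$ for every $k$. Also $|\tilde\theta_n|\le\delta_n^{-1/\tau}\le n^C$. Hence the complement of $\Omega_n'$ is negligible.

On $\Omega_n'$, the function $H$ and its first two derivatives are bounded by $C(1+|D_n|)^C$ on the segment from $[bP_0]$ to $A_n$. Moreover, $|\tilde\theta_n-H(A_n)|\le\rho\delta_n|H(A_n)|^{1+\tau}$.

Expand $H$ at $[bP_0]$, where it equals $\theta$ by (2). Direct differentiation shows that the scalar product of $Y_t$ with the part of $\nabla H([bP_0])$ corresponding to $l=r$ is $\ell(X_t)/P_0(x)$. Lemma 3 therefore gives

$$\tilde\theta_n-\theta=B_n+\varepsilon_n\frac{\Sigma_n}{P_0(x)}\mathbf 1_{\Omega_n}+o(\varepsilon_n)\quad\text{in }L^2.\tag{A.7}$$

Take any sequence of lag sets, and pass to a subsequence along which $h_n^\nu/\varepsilon_n$ and the law of $(\Sigma_n,D_n)$ converge. After division by $\varepsilon_n$, the two main terms of (A.7) have bounded moments of all orders. By Lemma 4, the mean of their product tends to zero, and the mean square of the second is $\varepsilon_n^{-2}\mathsf EV_n+o(1)$. The same lemma gives the normal limit. The two-sided bound in (7) follows from Lemma 1. Since the sequence was arbitrary, all these statements are uniform in $I$.

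The argument for (A.6), with $\ell\equiv1$, and the relation $n^{-1}\sum w_t^{(0)}=P_0(x)+o(1)$ from Lemma 3 show that $\hat V_n/V_n\to1$ in probability. $\triangledown$

**Proof of Theorem 2.** Split the transition density as $\varpi\varphi_0(y)+(1-\varpi)\varphi_1(y\mid u)$. Generate the series from independent inputs, each consisting of a coin with success probability $\varpi$ and a uniform variable. After a success at time $t$, draw $X_t$ from $\varphi_0$ without looking at $U_t$.

In case (1), trace the dependence of $X_t$ backward along the lags, stopping at successes. A path survives $T$ steps with probability at most $(m(1-\varpi))^T$. Take $T=\lceil\log n\rceil$. Only $O(T^m)$ times can be reached in $T$ steps.

In case (2), put $N=i_m/\gcd(I)$. A run of $N$ successes along a progression with step $\gcd(I)$ determines all later values on that progression. Such a run is absent from the last $T$ terms with probability at most $(1-\varpi^N)^{\lfloor T/N\rfloor}$. This tends to zero for $T=\lceil n^{c'}\rceil$ with $c\log(1/\varpi)<c'<1$.

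In both cases there is a deterministic set $\Gamma$, with $|\Gamma-\Gamma|=o(n)$, such that the inputs in $t+\Gamma$ determine $(X_s)_{s\in t+\Delta}$ with probability $1-o(1)$. Local variables at $s$ and $t$ with bounded fourth moments therefore have covariance $o(1)$ unless $s-t\in\Gamma-\Gamma$.

The weights $(t/n)^{-\alpha\gamma}$ in (4) are uniformly integrable. Truncating them, we obtain $D_n-\mathsf ED_n\to0$ in $L^1$. Since $\mathsf EP_\alpha=(S_\alpha+o(1))p$, together with derivatives, Lemma 1 gives $\mathsf E(V_n+B_n^2)=M_n+o(\varepsilon_n^2)$. Now apply Theorem 1. $\triangledown$

**Proof of Lemma 5.** Near $x$ the vector $b$ is constant, so $\omega(f)$ has the form $[b\tilde f]$. Differentiating (2) in the direction $\tilde f$ shows that both bias terms vanish.

Let $\mathcal G_t'\subset\mathcal G_t$ be generated by the $X_s$ with $s\le t-i_1$ and $s\notin t-I$. Since $2i_1>i_m$, the values $X_{t-i_m},\dots,X_{t-i_1}$ are conditionally independent given all earlier values. Hence the conditional density of $U_t$ given $\mathcal G_t'$ is $\prod_a\varphi(u_a\mid U_{t-i_a})$. At $x$ it equals $2^{-m}F_t$. In particular, $p(x)=2^{-m}\mathsf E\Pi_0$.

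For small $h$, let $\zeta_t$ be $(2h)^{-m}\mathbf 1\{\|U_t-x\|_\infty\le h\}$ minus its conditional mean given $\mathcal G_t'$. This variable is local at $t$. If $s<t$ and $s\not\sim t$, then $\zeta_s$ is $\mathcal G_t'$-measurable, so $\mathsf E\zeta_s\zeta_t=0$.

Apply (A.2) and let $h\to0$, using Lemma 1. We find that the variables $q_t(x)-2^{-m}F_t$ are orthogonal at non-neighbouring times. Thus $P_\alpha(x)-2^{-m}\Pi_\alpha\to0$ in $L^2$ for $\alpha=0,-\mu$. Since $F_t$ is bounded above and away from zero, (10) follows from (3) and (7). $\triangledown$

**Proof of Lemma 6.** Put $N=L^2$. For signs $y_1,y_2,y_3$, the star–triangle identity [13] reads

$$2\cosh\beta(y_1+y_2+y_3)=c_\beta\exp\big(J(y_1y_2+y_1y_3+y_2y_3)\big).\tag{A.8}$$

It holds because $\cosh3\beta/\cosh\beta=e^{4J}$.

Call a pair $s<s'$ *long* if $s'-s\in I$, and *short* if $s'-s\in\{1,L-1,L\}$. For a short pair there are unique $i,i'\in I$ with $s'-s=i-i'$. Call $s+i$ its *child* and $s'-i$ its *parent*. For an interval $\mathcal W$ of at least $N$ integers, define

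$$\mathcal H_{\mathcal W}=\beta\sum_{\text{long}}\sigma_s\sigma_{s'}+J\sum_{\text{short}}\big(1-\mathbf 1\{\text{child}\in\mathcal W\}-\mathbf 1\{\text{parent}\in\mathcal W\}\big)\sigma_s\sigma_{s'},$$

where both sums run over pairs in $\mathcal W$.

Append a site $t$ on the right. Three long pairs appear. The coefficients of the three short pairs in $t-I$ decrease by $J$. The new short pairs have coefficient zero, since their parents are in the interval and their children are not. By (A.8), $e^{\mathcal H}$ is multiplied by $c_\beta$ times the transition probability (9).

The definition of $\mathcal H$ is symmetric under time reversal. Hence summing $\exp\mathcal H_{[1,N+1]}$ over $\sigma_1$ gives $c_\beta\exp\mathcal H_{[2,N+1]}$. The law proportional to $\exp\mathcal H_{[1,N]}$ is therefore stationary, and the stationary law is unique.

A child and its parent are at distance $i+i'\ge N$, so they cannot both lie in $[1,N]$. Thus short pairs have coefficient $0$ or $J$. There are $L+1$ long pairs in $[1,N]$. Finally, a site with $2L<s\le N-2L$ belongs to no long pair, and the children and parents of its short pairs lie outside $[1,N]$. $\triangledown$

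For the last two proofs we use the following known facts.

**(F1)** On the triangular lattice, the Gibbs state is unique if $J\le J_c=\frac14\log3$. For $J>J_c$, the magnetization $\mathfrak m=\mathsf E^+\sigma_0$ is positive. It satisfies $\mathfrak m\asymp(J-J_c)^{1/8}$ as $J\downarrow J_c$ and $\mathfrak m\to1$ as $J\to\infty$. The states $\mathsf P^\pm$ are mixing under translations, and $\mathsf P^+$ stochastically dominates $\mathsf P^-$. Finite-volume plus measures decrease to $\mathsf P^+$ as the domain grows. See [13, 14].

**(F2)** A ferromagnetic Ising measure is obtained by giving independent fair signs to the open clusters of the random-cluster model with cluster weight 2 and edge parameters $1-e^{-2J_{ss'}}$. On any subgraph, the edge configuration dominates the free random-cluster measure. It also dominates independent percolation with parameters $\tanh J_{ss'}$. See [15].

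**(F3)** For $J>J_c$, the dual random-cluster model on the hexagonal lattice is subcritical. Even with wired boundary conditions, the centre of a ball of radius $k$ is connected to its boundary with probability at most $e^{-ck}$ [16, Theorems 1.2–1.4].

**(F4)** For $d\ge2$ and $\delta\in(0,1/2)$, independent site percolation with parameter close enough to one has, in a cube of large side $L$, a cluster of more than $(1-\delta)L^d$ sites with probability at least $1-\exp(-cL^{d-1})$ [17].

**Proof of Theorem 3.** By (11), $J=J_c$ exactly when $\cosh2\beta=2$, that is, when $\beta=\beta_c$.

Let $\mathbb B_k=[-k,k]^2\cap\mathbb Z^2$. Given $t$, identify $z\in\mathbb B_{L/3}$ with the time $t+z_1+Lz_2$, and apply Lemma 6 to a window of length $N=L^2$ centred at $t$. For large $L$, this box is a piece of the triangular lattice with coupling $J$. The variable $F_t$ is the function of six spins in the definition of $F^\pm$, placed at $t-2N$. Increasing $t$ by one shifts it horizontally.

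*Step 1: $\beta\le\beta_c$.* Bounded $L$ is covered by Theorem 2, so, passing to subsequences, assume $L\to\infty$. Every local limit of the spins is a Gibbs state, and hence is the unique one. By mixing,

$$\lim_{k\to\infty}\limsup_{L\to\infty}\mathsf E\Big|\frac1k\sum_{a=1}^kF_{t+a}-F^+\Big|=0.\tag{A.9}$$

Splitting the sample into blocks of length $k$ gives $\Pi_\alpha\to S_\alpha F^+$ in $L^1$ for $\alpha=0,-\mu$. By (10), $\kappa_n\to1$.

*Step 2: $L\le c_1\log n$.* We use the canonical path argument of [18]. Let $Z_1,Z_2,\dots$ be the spin configurations in consecutive disjoint windows of length $N$. They form a Markov chain. For a function $f$ of a window, let $\nabla_sf$ be its change when spin $s$ is flipped.

Take two independent configurations and turn the first into the second one coordinate at a time. Exchanging their first $s$ coordinates is a bijection on pairs. It changes the total energy by $O(L)$, because only $O(L)$ couplings cross the cut. So every intermediate configuration has law at most $e^{CL}$ times the stationary law. The Cauchy–Schwarz inequality gives

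$$\operatorname{Var}f\le Ne^{CL}\sum_{s=1}^N\mathsf E(\nabla_sf)^2.$$

By (9), each value of a spin has conditional probability at least $c$ given all other spins of the series. Hence $\mathsf E\operatorname{Var}(f(Z_1)\mid Z_2)\ge c\,\mathsf E(\nabla_sf)^2$ for each $s$. Combining the two inequalities,

$$\operatorname{Var}\mathsf E(f(Z_1)\mid Z_2)\le(1-e^{-C'L})\operatorname{Var}f.$$

Iteration and the Markov property give $|\operatorname{cov}(F_s,F_t)|\le(1-e^{-C'L})^{|t-s|/(2N)-2}$. If $L\le(\log n)/(4C')$, this tends to zero uniformly for $|t-s|\ge\sqrt n$. Hence $\operatorname{Var}\Pi_\alpha\to0$ for $\alpha=0,-\mu$, and (10) gives $\kappa_n\to1$.

*Step 3: persistence of the phase for $\beta>\beta_c$.* Put $R=\lfloor L/20\rfloor$. Let $\chi_s=1$ if the copy of $\mathbb B_R$ centred at time $s$ has a left–right crossing by plus spins, and $\chi_s=-1$ otherwise.

Use representation (F2) in the window centred at $t$. By (F2) and (F3), a given face in $\mathbb B_{4R}$ is joined by a dual path to distance $k\le R$ with probability at most $Ce^{-ck}$. Let $E_t$ be the event that $\mathbb B_{4R}$ contains no dual path of diameter at least $R/4$. Then $\mathsf P(E_t^c)\le Ce^{-cL}$.

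On $E_t$, planar duality shows that every rectangle in $\mathbb B_{3R}$ with both sides at least $R/2$ has open crossings in both directions. An open path of diameter at least $R/2$ traverses a horizontal or vertical strip of that width, and so meets a lengthwise crossing of the strip. Horizontal and vertical crossings of $\mathbb B_{3R}$ intersect. Therefore all such paths in $\mathbb B_{3R}$ belong to one cluster.

This cluster crosses in both directions each copy of $\mathbb B_R$ centred at $t+a$ with $|a|\le2R$. Its sign thus equals $\chi_{t+a}$, since a top–bottom minus crossing excludes a left–right plus crossing. Consequently,

$$\mathsf P(\chi_t\ne\chi_{t+1})\le Ce^{-cL},\qquad\mathsf P(\chi_t=1)=\tfrac12+o(1).$$

If $L\ge c_2\log n$ with $c_2$ large, a union bound shows that, with probability $1-o(1)$, all $\chi_{t-2N}$ with $0\le t\le n$ equal $\chi=\chi_{-2N}$.

*Step 4: identification of the phase.* Fix $k$ and let $L$ be large. Except with probability $Ce^{-ck}$, there is an open circuit around $\mathbb B_k$ in $\mathbb B_{2k}\setminus\mathbb B_k$, and an open path from $\mathbb B_k$ to the boundary of $\mathbb B_R$. Indeed, otherwise a dual path crosses the annulus, or a dual circuit in $\mathbb B_R$ surrounds $\mathbb B_k$. Such a circuit meets the horizontal axis at some distance $k'\ge k$ and has diameter at least $k'$, so the bound from Step 3 can be summed over $k'$.

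On $E_t$, the open circuit belongs to the large cluster and has sign $\chi_t=\chi_{t+2R}$. The variable $\chi_{t+2R}$ depends only on spins outside $\mathbb B_{2k}$.

Condition on $\chi_{t+2R}=1$ and on the outermost plus circuit in the annulus. Inside that circuit we have the plus measure in a domain containing $\mathbb B_k$. Let $L\to\infty$ and then $k\to\infty$. By (F1), the local law at $t$ given $\chi_t=1$ converges to $\mathsf P^+$. In the same way, the local law given $\chi_t=-1$ converges to $\mathsf P^-$.

Thus (A.9) holds with $F^{\chi_{t-2N}}$ in place of $F^+$. Together with Step 3, this gives $\Pi_\alpha-S_\alpha F^\chi\to0$ in $L^1$ for $\alpha=0,-\mu$. By (10),

$$\kappa_n\to\frac{F^++F^-}{2}\cdot\frac12\Big(\frac1{F^+}+\frac1{F^-}\Big)=\kappa(\beta).$$

*Step 5: properties of $\kappa$.* In a monotone coupling of $\mathsf P^+$ and $\mathsf P^-$, the spins at each site differ with probability $\mathfrak m$. The function defining $F^\pm$ is positive and strictly increasing in each of its six spins. Hence $F^+-F^-\asymp\mathfrak m$, uniformly on compact sets of $\beta>0$. Since

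$$\kappa-1=\frac{(F^+-F^-)^2}{4F^+F^-},$$

(F1) gives both the strict inequality and the exponent $1/4$. As $\beta\to\infty$, we have $\mathfrak m\to1$, so $F^+\to1$, $F^-\to0$, and $\kappa\to\infty$. $\triangledown$

**Proof of Theorem 4.** For $L\ge4$, let $L_1<\dots<L_d$ be the first $d$ primes exceeding $L$. By the prime number theorem, $L_d/L\to1$. Put

$$N=L_1\cdots L_d,\qquad I=\Big\{\frac N2\Big(1\pm\frac1{L_a}\Big):a=1,\dots,d\Big\}.$$

These are $2d$ distinct integers, with $i_m<N$, $2i_1>i_m$, and $I=N-I$.

The element $(N/L_a)(L_a-1)/2$ has order $L_a$ in $\mathbb Z/N\mathbb Z$. By the Chinese remainder theorem, the graph on $\mathbb Z/N\mathbb Z$ with steps $I$ is the $d$-dimensional torus with sides $L_1,\dots,L_d$.

Place the last $N$ signs on this torus according to their times modulo $N$. Step $t$ of the chain (9) replaces $\sigma_{t-N}$ by a sign drawn from the Ising conditional law given its current neighbours. Hence every stationary window of length $N$ has the Ising law on the torus with coupling $\beta$.

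Fix $0<\delta\le1/(4m^2)$. In (F2), call a site good if its $d$ edges in the positive directions are open. Good sites dominate independent site percolation with parameter $\tanh^d\beta$, and adjacent good sites lie in one open cluster. Apply (F4), with $\delta/2$, to a cube of side $L$. For large $\beta$, one sign occupies more than $(1-\delta)N$ sites of a given window with probability at least $1-\exp(-cL^{d-1})$.

Choose

$$L=\big\lceil(2c^{-1}\log n)^{1/(d-1)}\big\rceil.$$

Then $N\le C(\log n)^{d/(d-1)}$. With probability $1-o(1)$, every window in $[-2N,n+N]$ has such a dominant sign. Consecutive windows differ in one spin, so they all have the same dominant sign $\chi$. By symmetry, each value of $\chi$ has probability $1/2-o(1)$.

On this event, all spins entering $F_t$ equal $\chi$, except for a proportion at most $m^2\delta+o(1)$ of the indices $t\le n$. If these spins are all plus, then $F_t=1$. If they are all minus, then $F_t=\cosh^{-2m}(2m\beta)$, which is less than $\delta$ for large $\beta$. For large $n$, it follows that $\mathsf E\Pi_0\ge1/3$, and that $\Pi_0\le2m^2\delta$ when $\chi=-1$.

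Finally, $0\le F_t\le1$ and the weights $(t/n)^{\mu\gamma}$ increase, so

$$\Pi_{-\mu}\ge\int_0^{\Pi_0}z^{\mu\gamma}\,dz=S_{-\mu}\Pi_0^{1+\mu\gamma}.$$

Substitution into (10) gives

$$\liminf_{n\to\infty}\kappa_n\ge\tfrac16(2m^2\delta)^{\mu\gamma-1}.$$

Since $\mu\gamma<1$, the right-hand side exceeds $\kappa_0$ for small $\delta$. $\triangledown$
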